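# When Is the Whole Solution Set of a Deep Neural Network Stable? A Sharp Width Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights that fit a training set form an unbounded set. This paper asks when all of that set moves by a bounded amount, in the Pompeiu–Hausdorff distance, as the data change. For a leaky ReLU network with $L$ layers of widths $m_1,\dots,m_L$ and $n$ samples, we prove that the solution sets of all labelings lie at finite distance from one another if and only if the inputs are linearly independent and $m_h\ge m_{h+1}+n-1$ for every hidden layer. In that case every weight vector, however large or degenerate, is within $\kappa\,\|\text{residual}\|^{1/L}$ of an exact solution, with $\kappa$ explicit and independent of the widths. Otherwise the distance is infinite for some arbitrarily small perturbations. This includes networks with two or more hidden layers of equal width, however wide, as soon as $n\geq2$. We also treat feature perturbations, ReLU networks and linear networks. The main tool is a sharp matrix inclusion: if $U$ is $a\times m$, $V$ is $m\times b$ and $m\ge a+b-1$, then the product of the spectral-norm balls of radii $r$ and $s$ around $U$ and $V$ contains the ball of radius $rs$ around $UV$.

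## 1 Introduction

Sensitivity analysis measures how far the solution of a problem moves when its data change [1]. In deep learning it underlies data attribution and the study of poisoning [2]. For a deep neural network (DNN) $f$ with weights $w$, inputs $X=[x_1,\dots,x_n]$ and labels $Y$, there is a whole set of solutions,

$$S(X,Y)=\{w\mid f(X,w)=Y\}. \tag{1}$$

When it is nonempty, this is the set of global minimizers of the quadratic loss.

Wang, Wang and Ban [3] proposed to study the motion of this set, and to measure it by the Pompeiu–Hausdorff distance. Their two-weight example pictures the perturbed solution set against a tube around the original one. Their general analysis uses the Lipschitz-like property, which leaves two gaps. First, it concerns only a neighborhood of one solution, with a modulus depending on that solution. Second, solution sets are unbounded, so compactness cannot join the local estimates together.

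This leads to the following question: *for which networks does the entire solution set stay in a tube of bounded radius around its old position, and how does the radius depend on the perturbation?*

One might expect sufficient width to be the answer. We show that this is true for linear networks and false for nonlinear ones. With leaky ReLU activation, what matters is the difference between consecutive widths, and adding a single neuron can destroy stability. With ReLU activation, no width helps.

This paper makes three contributions.

1) We prove that a product of matrix balls contains the ball whose radius is the product of the radii, for all centers and any number of factors. Both the radius and the condition on the inner dimensions are optimal.

2) We determine exactly which leaky ReLU networks have globally stable solution sets. For these networks we prove an error bound valid on the whole weight space.

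3) For fixed labels, we determine which small non-uniform changes of the features move the solution set a finite distance. The exact exponent is $1/L$, even though the solution mapping is Lipschitz-like at every individual solution.

## 2 Preliminary knowledge

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The closed spectral-norm unit ball is $\mathbb B$, and its elements are *contractions*. Weights $w=(W_1,\dots,W_L)$ carry the norm $\|w\|=\max_h\|W_h\|$. We use $X^\dagger$ for the pseudoinverse, $s_{\min}(X)$ for the least singular value, $e_j$ for coordinate vectors and $\mathbf 1$ for the all-ones vector.

**Definition 1 (Pompeiu–Hausdorff distance).** For sets $C$ and $D$ of weights,

$$d_{\rm PH}(C,D)=\max\Big\{\sup_{w\in C}\operatorname{dist}(w,D),\ \sup_{w\in D}\operatorname{dist}(w,C)\Big\},$$

where the distance to the empty set is $\infty$.

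**Definition 2 (Set continuity).** A mapping $Y\mapsto S(Y)$ with closed graph is *Painlevé–Kuratowski continuous* if $\operatorname{dist}(w,S(Y'))\to0$ as $Y'\to Y$, for every $Y$ and every $w\in S(Y)$.

**Definition 3 (Drift).** The set $C$ *drifts from* $D$ if there are $c>0$ and $w^\nu\in C$ such that

$$\operatorname{dist}(w^\nu,D)\to\infty\quad\text{and}\quad \operatorname{dist}(w^\nu,D)\ge c\|w^\nu\|.$$

**Remark:** Drift implies $d_{\rm PH}(C,D)=\infty$. Neither property depends on the choice of norm.

## 3 Global stability of Deep Fully Connected Neural Networks

Consider a network with $H\ge1$ hidden layers and $L=H+1$ weight matrices $W_h\in\mathbb R^{m_h\times m_{h-1}}$. The input dimension is $m_0=d$ and the output dimension is $m_L=k$. For $X\in\mathbb R^{d\times n}$, set

$$Z_1=W_1X,\qquad Z_{h+1}=W_{h+1}\,\sigma(Z_h)\quad(1\le h\le H),\qquad f(X,w)=Z_L. \tag{2}$$

The activation $\sigma(t)=\max(t,\alpha t)$ acts entrywise. It is ReLU for $\alpha=0$, leaky ReLU for $0<\alpha<1$ and linear for $\alpha=1$. We write $\sigma^j$ for its $j$-fold composition. The architecture of [3] has $\alpha=0$, $k=1$ and equal hidden widths. Here the output layer is always counted among the weights.

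Our first theorem concerns matrix products alone.

**Theorem 1 (Product of balls).** *Suppose $m_h\ge m_0+m_L-1$ for $1\le h\le H$. For all matrices $W_h\in\mathbb R^{m_h\times m_{h-1}}$ and all radii $r_h>0$,*

$$(W_L+r_L\mathbb B)\cdots(W_1+r_1\mathbb B)\ \supseteq\ W_L\cdots W_1+r_1\cdots r_L\,\mathbb B. \tag{3}$$

*Proof: see Appendix A.*

**Remark:** Taking all $W_h=0$ shows that the radius cannot be increased. If any hidden width is smaller, Theorem 5(b) with $M=0$ shows that (3) fails even when the radius on the right is multiplied by an arbitrarily small constant.

In a nonlinear network, the two-factor case applies to each product $W_{h+1}\sigma(Z_h)$, whose outer dimensions are $m_{h+1}$ and $n$.

**Definition 4 (Tapered network).** The network is *tapered* for $n$ samples if

$$m_h\ge m_{h+1}+n-1\qquad\text{for all }1\le h\le H.$$

One might expect later layers to repair a failure of this condition at an earlier one, as they can in linear networks. The next theorem shows that they cannot.

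**Theorem 2 (Width law).** *Let $0<\alpha<1$ and $X\in\mathbb R^{d\times n}$. The following are equivalent.*

*(i) $\operatorname{rank}X=n$ and the network is tapered.*

*(ii) There is $\kappa<\infty$ such that, for all weights $w$ and all $Y\in\mathbb R^{k\times n}$,*

$$\operatorname{dist}\big(w,S(X,Y)\big)\le\kappa\,\|f(X,w)-Y\|_F^{1/L}. \tag{4}$$

*(iii) $d_{\rm PH}\big(S(X,Y),S(X,Y')\big)<\infty$ for all $Y,Y'$.*

*(iv) The mapping $Y\mapsto S(X,Y)$ is Painlevé–Kuratowski continuous.*

*When these hold, one can take $\kappa=\big(\alpha^H s_{\min}(X)\big)^{-1/L}$.*

*Proof: see Appendix B.*

**Remark 1:** Inequality (4) gives $d_{\rm PH}(S(X,Y),S(X,Y'))\le\kappa\|Y-Y'\|_F^{1/L}$. It requires no bound on the weights and no rank condition on them.

**Remark 2:** The proof of (i)⇒(ii) uses only that $\sigma$ is a bijection of $\mathbb R$ with a $1/\alpha$-Lipschitz inverse. It also applies to networks with biases, which are simply left unchanged.

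## 4 Sensitivity of the whole solution set to the features

As in [3], we now perturb the features and keep the labels fixed.

**Assumption 1.** The output is scalar, $\operatorname{rank}X=n$, and all hidden widths are at least 2. The label vector $y\in\mathbb R^n$ has no zero entry and has entries of both signs.

We abbreviate $S(X)=S(X,y^\top)$. Let $\mathcal Y$ be the plane spanned by the positive and negative parts of $y$.

Locally, this setting is well behaved. If $\operatorname{rank}X'=n$, replacing $W_1$ by $W_1+W_1(X-X')X'^\dagger$ turns a solution for $X$ into a solution for $X'$. Hence

$$\operatorname{dist}\big(w,S(X')\big)\le\frac{\|w\|\,\|X-X'\|}{s_{\min}(X')}\qquad\text{for all }w\in S(X). \tag{5}$$

So $S$ is Lipschitz-like at every solution. Drift means that the factor $\|w\|$ in (5) cannot be replaced by anything of smaller order.

**Theorem 3 (Leaky ReLU).** *Let $0<\alpha<1$ and let Assumption 1 hold. Let $X'$ be sufficiently close to $X$ and not a scalar multiple of $X$. Then $d_{\rm PH}(S(X),S(X'))$ is finite if and only if*

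*(a) $x_i'=c_ix_i$ with $c_i>0$ for every $i$, and*

*(b) the network is tapered.*

*If either condition fails, $S(X)$ drifts from $S(X')$. If both hold, then with $y_i'=y_i/c_i$,*

$$\left(\frac{\operatorname{dist}(y',\mathcal Y)}{\|X\|_F}\right)^{1/L}\le d_{\rm PH}\big(S(X),S(X')\big)\le\left(\frac{|y'-y|}{\alpha^Hs_{\min}(X)}\right)^{1/L}. \tag{6}$$

*Proof: see Appendix C.*

For instance, take a tapered network and a sample whose label has the same sign as some other label. Multiplying that input by $1+\delta$ moves the solution set by $\Theta(|\delta|^{1/L})$, although each fixed solution is within $O(|\delta|)$ of the new set.

The two endpoint activations behave differently.

**Theorem 4 (ReLU).** *Let $\alpha=0$, let Assumption 1 hold, and fix $p\in\mathbb R^d$ with $X^\top p=y$. If $X'$ is sufficiently close to $X$ and $X'^\top p\notin\mathcal Y$, then $S(X)$ drifts from $S(X')$, whatever the widths.*

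*Proof: see Appendix C.*

For $n\ge3$ this covers all nearby $X'$ outside a proper linear subspace, including the rescaling just described.

For linear networks we drop Assumption 1. Let $m$ be the least hidden width, and put

$$P(M)=\{w\mid W_L\cdots W_1=M\}.$$

If $\operatorname{rank}X=d$ and $M=YX^\dagger$ has rank at most $m$, then $P(M)$ is the set of least-squares minimizers, whether or not they interpolate.

**Theorem 5 (Linear networks).** *Let $M,M'\in\mathbb R^{k\times d}$ have rank at most $m$.*

*(a) If $m\ge d+k-1$, then*

$$\min_{t\in\mathbb R}\|M'-tM\|^{1/L}\le d_{\rm PH}\big(P(M),P(M')\big)\le\|M'-M\|^{1/L}.$$

*(b) If $m\le d+k-2$ and $M'$ is not a scalar multiple of $M$, then $P(M)$ drifts from $P(M')$.*

*Proof: see Appendix C.*

## 5 Examples

### 5.1 A toy example

Take a linear network with inputs $x_1=(1,0)$, $x_2=(0,1)$ and labels $1,0$. Move $x_2$ to $(-\delta,1)$ with $\delta\neq0$. Then $M=(1,0)$ and $M'=(1,\delta)$.

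With one hidden neuron, $W_1=(T,0)$ and $W_2=1/T$ solve the original problem for every $T>0$. Every new solution has $W_1$ on the line $\mathbb R(1,\delta)$, at distance at least $T|\delta|/\sqrt{1+\delta^2}$. The two solution sets are therefore infinitely far apart.

If every hidden layer has at least two neurons, the bounds in Theorem 5(a) coincide. At every depth,

$$d_{\rm PH}\big(P(M),P(M')\big)=|\delta|^{1/L}.$$

### 5.2 Two hidden layers

Take 1000 linearly independent inputs with labels $\pm1$, each occurring at least twice. Use a leaky ReLU network with two hidden layers, and multiply one input by $1+\delta$ for small $\delta\ne0$. Theorem 3 gives the following values.

| Widths $(m_1,m_2)$ | Distance between the solution sets |
|---|---|
| $(1998,1000)$ | $\infty$ |
| $(1999,1000)$ | $\Theta(\lvert\delta\rvert^{1/3})$ |
| $(1999,1001)$ | $\infty$ |
| $(10^6,10^6)$ | $\infty$ |

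## 6 Related work

The set-valued viewpoint on DNN sensitivity comes from [3], which builds on variational analysis [1]. Our proofs do not use the theorems of [3].

The closest earlier results concern openness of multiplication. Behrends [4] characterized the pairs at which the product of two matrices is locally open. The qualitative threshold $m\ge a+b-1$ for two factors can be deduced from his criterion. Nouiehed and Razaviyayn [5] treated the rank-deficient case. They also proved, by composing open maps layer by layer, that pyramidal nonlinear networks are locally open where all weight matrices have full row rank. We follow that layerwise scheme. These results are pointwise, so they do not bound the distance between unbounded solution sets. Theorem 1 supplies a radius that is uniform in the base point and optimal. Balcerzak, Behrends and Strobin [6] proved uniform openness for scalar-valued multilinear maps and for pointwise products in $L^p$ spaces.

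Inequality (4) is an error bound in the tradition of Hoffman [7]. The general extension to polynomial systems [8] has an unspecified exponent and a factor growing with $\|w\|$, and (4) has neither. Nguyen [9] proved that independent inputs and strictly decreasing widths give connected sublevel sets. Theorem 2 shows that stability requires a decrease of $n-1$ at each layer. The geometry of individual sets $P(M)$ is studied in [10, 11].

Three tools are borrowed. Lemma 6 is Karow's max–min principle [12], whose one-dimensional case is equivalent to Yuan's lemma [13]. The factorization step in Theorem 1 is Douglas's argument [14]. Lemma 11 is the real form of a theorem of Bhatia and Šemrl [15]. We include proofs of all three.

## 7 Conclusion

Stability of every individual solution does not imply stability of the solution set. The latter is governed by a minimum width for linear networks and by differences of widths for leaky ReLU networks. For ReLU networks it fails however wide the layers are. When it holds, the Hölder exponent is the reciprocal of the depth.

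Our negative results rely on homogeneity and on solutions of large norm, so they do not describe the particular solutions that an optimizer selects. Theorem 3 also leaves out uniform rescaling of all inputs and labels of a single sign. For tapered networks the upper bound in (6) still holds in these cases, by Theorem 2. For other networks we have not classified them.

## Appendix A

This appendix proves Theorem 1, starting from a lemma on pairs of quadratic forms.

**Lemma 6 (Karow [12]).** *Let $q_0,q_1$ be quadratic forms on $\mathbb R^N$. Suppose that $q_t=(1-t)q_0+tq_1$ has at least $a$ nonnegative eigenvalues for every $t\in[0,1]$. Then $q_0$ and $q_1$ are both nonnegative on some subspace of dimension $a$.*

*Proof.* Let $A_0,A_1$ be the matrices of the forms. Add to each of them $\varepsilon I$ and a generic symmetric matrix of norm less than $\varepsilon$. Then every $q_t$ has at least $a$ positive eigenvalues, $A_0$ is invertible, and $A_0^{-1}A_1$ has distinct eigenvalues. It suffices to treat this case, since compactness of the Grassmannian allows $\varepsilon\to0$.

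Complex eigenvectors $z,z'$ of $A_0^{-1}A_1$ for distinct eigenvalues satisfy $z^\top A_0z'=z^\top A_1z'=0$. Thus $\mathbb R^N$ splits into blocks that are orthogonal for both forms: one line for each real eigenvalue and one plane for each nonreal conjugate pair.

Consider a plane with eigenvalue $\lambda$ and eigenvector $z$. Since $A_0$ is invertible, we can normalize $z^\top A_0z=1$. For $c\in\mathbb C$,

$$q_t(cz+\bar c\bar z)=2\operatorname{Re}\big((1-t+t\lambda)c^2\big).$$

So the plane contributes exactly one positive eigenvalue to each $q_t$. Since $\lambda\notin\mathbb R$, it also contains a vector on which both $q_0$ and $q_1$ are positive.

Select one such vector from every plane, and from every line on which both forms are positive. If this gives at least $a$ vectors, we are done. Otherwise suppose $g\ge1$ vectors are missing.

On each remaining line, $q_t$ is affine in $t$. The set of $t\in[0,1]$ where it is positive is empty, or of the form $[0,r)$, or of the form $(s,1]$. List these endpoints as $r_1\ge r_2\ge\cdots$ and $s_1\le s_2\le\cdots$, padding the lists with $r_i=0$ and $s_j=1$. By hypothesis, every $t\in[0,1]$ lies in at least $g$ of the intervals.

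If $i+j=g+1$, then $s_j<r_i$. Otherwise $t=r_i$ would lie in at most $(i-1)+(j-1)=g-1$ intervals. In particular, neither endpoint is padding. The two corresponding affine functions have slopes of opposite signs and are both positive on $(s_j,r_i)$. A positive combination of them is therefore a positive constant. Hence the sum of the two lines contains a vector on which both forms are positive.

These $g$ disjoint pairs supply the missing vectors. All selected vectors are mutually orthogonal for both forms, so both forms are positive definite on their span. ∎

***Proof of Theorem 1.*** Dividing $W_h$ by $r_h$, we may assume that all radii are 1.

*Two factors.* Let $U\in\mathbb R^{a\times m}$ and $V\in\mathbb R^{m\times b}$ with $m\ge a+b-1$, and let $\|E\|\le1$. We seek contractions $\Delta,\Gamma$ with

$$(U+\Delta)(V+\Gamma)=UV+E. \tag{7}$$

On $\mathbb R^a\times\mathbb R^m$ define

$$q_0(\xi,\eta)=|\xi|^2-|\eta|^2,\qquad q_1(\xi,\eta)=|U^\top\xi+\eta|^2-|E^\top\xi-V^\top\eta|^2.$$

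We claim that every subspace $\mathcal N$ of dimension $m+1$ contains a nonzero vector on which both forms are nonnegative.

The projection of $\mathcal N$ to $\mathbb R^m$ has a kernel, so $(\xi,0)\in\mathcal N$ for some unit vector $\xi$. Write $E^\top\xi=c\,\omega$, where $\omega\in\mathbb R^b$ is a unit vector and $0\le c\le1$.

The vectors $\eta$ with $(0,\eta)\in\mathcal N$ form a space of dimension at least $m+1-a\ge b$. The requirement $V^\top\eta\in\mathbb R\omega$ imposes only $b-1$ linear conditions. So this space contains a unit vector $\eta$ with $V^\top\eta=\gamma\omega$ and $\gamma\ge0$.

If $\gamma>c$, the vector $(\xi,(c/\gamma)\eta)$ proves the claim. If $\gamma\le c$, then $q_0(\xi,\pm\eta)=0$ and

$$|E^\top\xi-V^\top\eta|+|E^\top\xi+V^\top\eta|=2c\le2\le|U^\top\xi+\eta|+|U^\top\xi-\eta|.$$

Hence $q_1\ge0$ at one of the two vectors $(\xi,\pm\eta)$, and the claim holds again.

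By the claim, no $q_t$ is negative definite on a subspace of dimension $m+1$. Each $q_t$ thus has at least $a$ nonnegative eigenvalues. Lemma 6 gives an $a$-dimensional subspace on which $q_0,q_1\ge0$.

Because $q_0\ge0$, this subspace is the graph $\eta=\Delta^\top\xi$ of a contraction. Because $q_1\ge0$,

$$|(E-\Delta V)^\top\xi|\le|(U+\Delta)^\top\xi|\qquad\text{for all }\xi.$$

The rule $(U+\Delta)^\top\xi\mapsto(E-\Delta V)^\top\xi$ is therefore a well-defined contraction on the range of $(U+\Delta)^\top$. Extend it by zero on the orthogonal complement and call it $\Gamma^\top$. Then $(U+\Delta)\Gamma=E-\Delta V$, which is (7).

*More factors.* We use induction on $L$. Apply the two-factor case to $U=W_L$ and $V=W_{L-1}\cdots W_1$, obtaining $\Delta$ and $\Gamma$. Since $m_{L-1}\ge m_L$, we can write $W_L+\Delta=CQ$, where $Q\in\mathbb R^{m_L\times m_{L-1}}$ has orthonormal rows.

The $L-1$ factors $QW_{L-1},W_{L-2},\dots,W_1$ have the same outer dimensions as before, and $\|Q\Gamma\|\le1$. By induction there are contractions $\Delta_h$ with

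$$(QW_{L-1}+\Delta_{L-1})(W_{L-2}+\Delta_{L-2})\cdots(W_1+\Delta_1)=Q(V+\Gamma).$$

The first factor equals $Q(W_{L-1}+Q^\top\Delta_{L-1})$, and $Q^\top\Delta_{L-1}$ is a contraction. Multiplying on the left by $C$ and using (7) gives the required factorization of $UV+E$. ∎

## Appendix B

This appendix proves Theorem 2. We first adapt Theorem 1 to a norm suited to entrywise activations.

**Lemma 7.** *Let $U\in\mathbb R^{a\times m}$ and $V\in\mathbb R^{m\times b}$ with $m\ge a+b-1$. For every $E$ and every $r>0$, equation (7) has a solution with $\|\Delta\|\le r$ and $\|\Gamma\|_F\le\|E\|_F/r$.*

*Proof.* Put $R=(E^\top E+\varepsilon I)^{1/2}$, so that $\|ER^{-1}\|\le1$. Apply Theorem 1 to $U$ and $VR^{-1}$, with radii $r$ and $1/r$ and error $ER^{-1}$. Multiplying on the right by $R$ solves (7) with $\|\Delta\|\le r$ and $\|\Gamma\|_F\le\|R\|_F/r$. Let $\varepsilon\to0$ along a subsequence on which these solutions converge. ∎

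***Proof of Theorem 2, sufficiency.*** Assume (i). Put $E_L=Y-f(X,w)$, which we may suppose nonzero, and $r=\kappa\|E_L\|_F^{1/L}$ with the stated $\kappa$.

We work down from $h=H$ to $h=1$. Given $E_{h+1}$, Lemma 7 yields $\Delta_{h+1}$ and $\Gamma_h$ such that

$$(W_{h+1}+\Delta_{h+1})\big(\sigma(Z_h)+\Gamma_h\big)=Z_{h+1}+E_{h+1},$$

with $\|\Delta_{h+1}\|\le r$ and $\|\Gamma_h\|_F\le\|E_{h+1}\|_F/r$. Define $E_h=\sigma^{-1}(\sigma(Z_h)+\Gamma_h)-Z_h$. Then $\|E_h\|_F\le\|E_{h+1}\|_F/(\alpha r)$.

Finally set $\Delta_1=E_1X^\dagger$. Then $\Delta_1X=E_1$ and

$$\|\Delta_1\|\le\frac{\|E_L\|_F}{\alpha^Hr^Hs_{\min}(X)}=r.$$

The weights $W_h+\Delta_h$ have preactivations $Z_h+E_h$, and hence output $Y$. This proves (ii), which implies (iii) and (iv). ∎

All the negative results use the following notion. An *obstruction from $(X,Y)$ to $(X',Y')$* is a family of weights $(w_t)_{t\ge0}$ such that:

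- $f(X,w_t)=tY$, and $w_t\to w_0$ as $t\downarrow0$;
- no sequence $w^\nu\to w_0$ satisfies $f(X',w^\nu)=t_\nu Y'$ with $0<t_\nu\to0$.

**Lemma 8.** *If such an obstruction exists, then $S(X,Y)$ drifts from $S(X',Y')$. If also $X'=X$, then (iii) and (iv) of Theorem 2 both fail.*

*Proof.* By the second property, there is $\varepsilon>0$ with $\operatorname{dist}(w_0,S(X',tY'))\ge2\varepsilon$ for all small $t>0$. When $X'=X$ this contradicts (iv) at the labeling $0$.

We have $f(X,cw)=c^Lf(X,w)$ for $c>0$. Hence, for small $t$, the point $t^{-1/L}w_t$ lies in $S(X,Y)$ and is at distance at least $\varepsilon t^{-1/L}$ from $S(X',Y')$. Its norm is $O(t^{-1/L})$. ∎

The next lemma describes what a narrow product cannot do.

**Lemma 9.** *Let $m\le a+b-2$, let $M\in\mathbb R^{a\times b}$ have rank at most $m$, and let $u,v$ be nonzero vectors with $u^\top Mv=0$. There are $U_t\in\mathbb R^{a\times m}$ and $V_t\in\mathbb R^{m\times b}$, affine in $t$, with $U_tV_t=tM$ and the following property. If $(U^\nu,V^\nu)\to(U_0,V_0)$ and $c_\nu U^\nu V^\nu\to N$ for some scalars $c_\nu$, then $u^\top Nv=0$.*

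*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathbb R Mv$. Put $M_1=\Pi M$ and $M_2=M-M_1$. Then $u^\top M_1=0$, $M_2v=0$ and $\operatorname{rank}M_1+\operatorname{rank}M_2=\operatorname{rank}M$. We can therefore choose integers $a',b'$ with

$$\operatorname{rank}M_1\le a'\le a-1,\qquad\operatorname{rank}M_2\le b'\le b-1,\qquad a'+b'=m.$$

Write $M_1=AC$, where $A$ has $a'$ independent columns, all orthogonal to $u$. Write $M_2=DB$, where $B$ has $b'$ independent rows, all orthogonal to $v$. Empty blocks are allowed. Set

$$U_t=\begin{bmatrix}A&tD\end{bmatrix},\qquad V_t=\begin{bmatrix}tC\\B\end{bmatrix},$$

so that $U_tV_t=tM$.

Let $u_\nu$ be the projection of $u$ onto the orthogonal complement of the first $a'$ columns of $U^\nu$. Let $v_\nu$ be the projection of $v$ onto the orthogonal complement of the last $b'$ rows of $V^\nu$. Since $A$ and $B$ have full rank, $u_\nu\to u$ and $v_\nu\to v$.

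The first $a'$ entries of $u_\nu^\top U^\nu$ vanish, as do the last $b'$ entries of $V^\nu v_\nu$. Thus $u_\nu^\top U^\nu V^\nu v_\nu=0$. Multiply by $c_\nu$ and pass to the limit. ∎

Lemma 9 imposes only one linear constraint on a hidden layer. The convexity of $\sigma$ lets us carry that constraint to the output.

**Lemma 10.** *Let $0<\alpha<1$ and $\operatorname{rank}X=n$. Suppose the network is not tapered, and let $h$ be the least index with $m_h\le m_{h+1}+n-2$. Put $\rho=\sigma^{H-h}$. Let $y,y',\lambda\in\mathbb R^n$, where $\lambda$ has positive entries and*

$$\lambda^\top\rho^{-1}(y)=0>\lambda^\top\rho^{-1}(y'). \tag{8}$$

*Then there is an obstruction from $(X,e_1y^\top)$ to $(X,e_1y'^\top)$.*

*Proof.* Apply Lemma 9 with

$$(a,m,b)=(m_{h+1},m_h,n),\qquad M=e_1\rho^{-1}(y)^\top,\qquad u=\mathbf 1,\qquad v=\lambda.$$

By minimality of $h$, the first $h$ layers form a tapered network with output $Z_h$. By (4), or by using $X^\dagger$ if $h=1$, we can choose their weights so that $\sigma(Z_h)=V_t$, continuously at $t=0$. Set $W_{h+1}=U_t$, so that $Z_{h+1}=tM$.

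If $h=H$, this defines $w_t$, with output $te_1y^\top$. A sequence $w^\nu\to w_0$ with outputs $t_\nu e_1y'^\top$ would give $\lambda^\top y'=0$ by Lemma 9, contradicting (8).

If $h<H$, set $W_{h+2}=e_1\mathbf 1^\top$ and $W_j=e_1e_1^\top$ for $j>h+2$. These layers send a column $z$ of $Z_{h+1}$ to $G(z)e_1$, where

$$G(z)=\sigma^{H-h-1}\big(\mathbf 1^\top\sigma(z)\big).$$

Since $G(se_1)=\rho(s)$, the output of $w_t$ is $te_1y^\top$. Since $\sigma$ is subadditive and increasing,

$$G(z)\ge\rho(\mathbf 1^\top z). \tag{9}$$

Suppose $w^\nu\to w_0$ has outputs $t_\nu e_1y'^\top$ with $t_\nu>0$. As $y'\ne0$, the matrices $Z^\nu_{h+1}$ are nonzero. Along a subsequence, $Z^\nu_{h+1}/\|Z^\nu_{h+1}\|$ converges to a matrix $N\ne0$, with columns $z_i$.

The upper layers are positively homogeneous in their input, and jointly continuous in their input and weights. Hence $G(z_i)=sy_i'$ for all $i$, with a common $s\ge0$. By (9), $\mathbf 1^\top z_i\le s\rho^{-1}(y_i')$. Lemma 9 now gives

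$$0=\sum_i\lambda_i\mathbf 1^\top z_i\le s\,\lambda^\top\rho^{-1}(y').$$

By (8), $s=0$. The numbers $\mathbf 1^\top z_i$ are then nonpositive with weighted sum zero, so they all vanish. Also $G(z_i)=0$, so

$$0=\mathbf 1^\top\sigma(z_i)=\tfrac{1+\alpha}2\,\mathbf 1^\top z_i+\tfrac{1-\alpha}2\,\|z_i\|_1.$$

Thus every $z_i=0$, contradicting $N\ne0$. ∎

***Proof of Theorem 2, necessity.*** Suppose (i) fails. By Lemma 8 it suffices to find an obstruction from $(X,0)$ to some $(X,Y')$.

*Case 1: $\operatorname{rank}X=n$.* Use Lemma 10 with $y=0$, $y'=-\mathbf 1$ and $\lambda=\mathbf 1$.

*Case 2: $X\lambda=0$ for some nonzero $\lambda\ge0$.* Let $w_t=w_0$ have $W_1=0$ and all other weights equal to 1. For $w$ near $w_0$, the matrices $W_2,\dots,W_L$ have positive entries. Since $\sigma(s)\ge s$, we get $f(X,w)\ge W_L\cdots W_1X$ entrywise, and so $f(X,w)\lambda\ge0$. Take $Y'=-\mathbf 1\lambda^\top$.

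*Case 3: $X\lambda=0$ for some $\lambda\ne0$, but Case 2 does not hold.* The origin is then outside the convex hull of the inputs, so some $p$ has $p^\top x_i>0$ for all $i$. Let $w_t=w_0$ have $W_1=\mathbf 1p^\top$, $W_L=0$ and all other weights equal to 1. Near $w_0$ all hidden preactivations are positive. Hence $f(X,w)=W_L\cdots W_1X$ and $f(X,w)\lambda=0$. Take $Y'=\mathbf 1\lambda^\top$. ∎

## Appendix C

This appendix proves the results of Section 4.

***Proof of Theorem 3.*** Take $X'$ close enough to $X$ that it has rank $n$ and no $x_i'$ is a nonnegative multiple of any $x_j$ with $j\ne i$. Fix $p$ with $\sigma^H(X^\top p)=y$.

*Step 1: (a) fails.* Some column $x'$ of $X'$ is then not a nonnegative multiple of any column of $X$. It suffices to construct $w_t\to w_0$ with $f(X,w_t)=ty^\top$ and $f(x',w_0)\ne0$. By continuity, such a family is an obstruction, and Lemma 8 applies.

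If $x'$ is outside the range of $X$, choose $p_0$ with $X^\top p_0=0$ and $p_0^\top x'\ne0$. Take $W_1=e_1(p_0+tp)^\top$ and $W_h=e_1e_1^\top$ for $h\ge2$.

Otherwise $x'=Xc$, where $c$ has a negative entry $c_j$ or two positive entries $c_i,c_j$. Put $g=e_j$ in the first case and $g=e_i-e_j$ in the second. In both cases,

$$\sum_lc_l|g_l|\ne|c^\top g|. \tag{10}$$

Let $\tilde y$ satisfy $\sigma^{H-1}(\tilde y)=y$, and put $g_t'=\sigma^{-1}(t\tilde y-\sigma(g))$. Take

$$W_1=(e_1g^\top+e_2g_t'^\top)X^\dagger,\qquad W_2=e_1(e_1+e_2)^\top,\qquad W_h=e_1e_1^\top\quad(h>2).$$

The output on $X$ is $ty^\top$. At $t=0$ we have $g_0'=\tau(g)$, where

$$\tau(s)=\sigma^{-1}(-\sigma(s))=-\tfrac12(\alpha^{-1}+\alpha)s-\tfrac12(\alpha^{-1}-\alpha)|s|.$$

The output $f(x',w_0)$ vanishes exactly when $c^\top\tau(g)=\tau(c^\top g)$. This is excluded by (10).

*Step 2: (a) holds and (b) fails.* By homogeneity, $S(X')=S(X,y'^\top)$. The vector $y'$ has the same signs as $y$. It is not a multiple of $y$, because $X'$ is not a multiple of $X$.

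Since $y$ has both signs, the vectors with positive entries in $y^\perp$ form a nonempty open subset of $y^\perp$. One of them, $\mu$, satisfies $\mu^\top y'\ne0$. The isometry $W_L\mapsto-W_L$ lets us negate both $y$ and $y'$, so we may assume $\mu^\top y'<0$.

Let $\rho$ be as in Lemma 10. Because the signs agree, a single positive diagonal matrix $\Lambda$ satisfies $\rho^{-1}(y)=\Lambda y$ and $\rho^{-1}(y')=\Lambda y'$. Then $\lambda=\Lambda^{-1}\mu$ satisfies (8). Lemmas 10 and 8 give drift.

*Step 3: (a) and (b) hold.* Again $S(X')=S(X,y'^\top)$, so the upper bound in (6) follows from Theorem 2.

For the lower bound, let $\theta>0$ and take the solution $w\in S(X)$ with $W_1=\theta^{-H}e_1p^\top$ and $W_h=\theta e_1e_1^\top$ for $h\ge2$. Let $w'\in S(X,y'^\top)$ and $r=\|w'-w\|$.

Let $G$ be the map from the first preactivation to the output under the weights $w'$. It is positively homogeneous and $(r+\theta)^H$-Lipschitz. Therefore

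$$|y_i'-G(W_1x_i)|=|G(W_1'x_i)-G(W_1x_i)|\le(r+\theta)^L|x_i|.$$

On each sign class of $y$, the vector $W_1x_i$ is $|y_i|$ times a fixed vector. By homogeneity, $(G(W_1x_i))_i\in\mathcal Y$. Hence $\operatorname{dist}(y',\mathcal Y)\le(r+\theta)^L\|X\|_F$. Take the infimum over $w'$ and let $\theta\to0$. ∎

***Proof of Theorem 4.*** Choose $q$ with $X^\top q=-\mathbf 1$. Take $X'$ close enough to $X$ that $X'^\top p$ has the signs of $y$ and $X'^\top q$ has negative entries.

Let $W_1$ have rows $p,-p,q,\dots,q$. Put $W_h=e_1e_1^\top+e_2e_2^\top$ for $2\le h\le H$, and $W_L=t(e_1-e_2)^\top$. This defines $w_t$, and $f(X,w_t)=ty^\top$.

Suppose $w^\nu\to w_0$ and $f(X',w^\nu)=t_\nu y^\top$ with $t_\nu>0$. Let $p_+^\nu\to p$ and $p_-^\nu\to-p$ be the first two rows of $W_1^\nu$. For large $\nu$, exactly one first-layer neuron is active on $x_i'$: the first if $y_i>0$ and the second if $y_i<0$.

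By homogeneity of the upper layers, there are scalars $\gamma_\pm^\nu$ such that

$$t_\nu y_i=\gamma_\pm^\nu\langle p_\pm^\nu,x_i'\rangle\qquad\text{whenever }\pm y_i>0.$$

These scalars are nonzero, so $\langle p_\pm^\nu,x_i'\rangle/y_i$ is constant on each sign class. In the limit $X'^\top p\in\mathcal Y$, contrary to hypothesis. Thus $(w_t)$ is an obstruction, and Lemma 8 applies. ∎

**Lemma 11 (Bhatia and Šemrl [15]).** *If $M'$ is not a multiple of $M$, there are unit vectors $u,v$ with $u^\top Mv=0$ and $u^\top M'v=\min_t\|M'-tM\|$.*

*Proof.* Let $E=M'-t_0M\ne0$ attain the minimum. Let $v_t$ be a unit top right singular vector of $E+tM$. Then

$$\|E\|^2\le|Ev_t|^2+2t\langle Ev_t,Mv_t\rangle+t^2|Mv_t|^2.$$

Limit points $v_\pm$ of $v_t$ as $t\to0^\pm$ lie in the top right singular space of $E$, and satisfy $\pm\langle Ev_\pm,Mv_\pm\rangle\ge0$. The quadratic form $\langle Ev,Mv\rangle$ is thus not definite on that space, so it vanishes at some unit vector $v$ there. Take $u=Ev/\|E\|$. ∎

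***Proof of Theorem 5.*** The upper bound in (a) is Theorem 1 with equal radii. For the remaining claims we may assume that $M'$ is not a multiple of $M$. Take $u,v$ from Lemma 11. Matrices below are padded with zeros to the required sizes.

(a) Let $R$ be an orthogonal $d\times d$ matrix with last row $v^\top$. For $\theta>0$ put $T=\theta^{-H}$ and

$$W_1=\operatorname{diag}(T,\dots,T,\theta)R,\qquad W_h=\theta I_d\quad(1<h<L),\qquad W_L=MR^\top\operatorname{diag}(\theta,\dots,\theta,T).$$

These weights lie in $P(M)$. They satisfy $|W_1v|=\theta$, and $|W_L^\top u|\le\theta\|M\|$ because $u^\top Mv=0$. If a point of $P(M')$ is at distance $r$ from them, then

$$u^\top M'v\le(r+\theta\|M\|)(r+\theta)^H.$$

Taking the infimum over such points and letting $\theta\to0$ proves the lower bound.

(b) Apply Lemma 9 with $(a,b)=(k,d)$. Let $w_t$ have $W_1=V_t$, $W_L=U_t$ and $W_j=I_m$ in between, so that its product is $tM$. Let $h$ be a hidden layer of width $m$.

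If $w^\nu\to w_0$, then $W_L^\nu\cdots W_{h+1}^\nu\to U_0$ and $W_h^\nu\cdots W_1^\nu\to V_0$. Since $u^\top M'v\ne0$, Lemma 9 shows that the full products cannot all be positive multiples of $M'$. Hence $(w_t)$ is an obstruction from $(I_d,M)$ to $(I_d,M')$ for the linear network, and Lemma 8 completes the proof. ∎
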